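\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\def\E{{\bf E}}
\def\de{{\rm d}}
\def\I{{{\bf 1}}}
\def\cA{{\cal A}}
\def\cC{{\cal C}}
\def\cE{{\cal E}}
\def\Re{{\rm Re}\,}

\numberwithin{equation}{section}
\title{The telegraph process and the continuous processes with independent absolute increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The increments of the telegraph process are dependent, but their absolute values are independent, and several estimators of its rate are built on this fact. We find all real processes with continuous paths and stationary independent absolute increments. No moment, Markov or semimartingale assumption is made. We show that the quadratic variation always exists and equals $\sigma^2t$ for a constant $\sigma$. Up to a global sign, the telegraph process is the only solution with $\sigma=0$. For each $\sigma>0$ the solutions are indexed by a speed $v$ and an arbitrary real characteristic function. Each of them is a Brownian motion with a drift bounded by $v$, and we construct it explicitly. The sum of a telegraph process and an independent Brownian motion corresponds to the Cauchy characteristic function. The cosine gives the record of a continuously measured two-level quantum system.

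\medskip
\noindent {\bf key words:} telegraph process, absolute increments, characterization of stochastic processes.
\end{abstract}

\section{Introduction}
A particle which runs on the line at speed $v$, and turns back at the events of a Poisson process $N$ of rate $\lambda$, is found at time $t$ at
\begin{equation}\label{tel}
X(t)=V(0)\int_0^t(-1)^{N(s)}\de s ,
\end{equation}
where $V(0)=\pm v$ has a fair sign independent of $N$. This is the telegraph process of Goldstein (1951) and Kac (1974). We allow $v=0$ and $\lambda=0$.

The process \eqref{tel} is not Markovian, and yet it can be estimated from discrete observations with the tools of i.i.d.\ sampling. The reason is that $|X(t)-X(s)|$ depends only on the Poisson events in $(s,t]$, so the \emph{absolute} increments are independent. De Gregorio and Iacus (2008) use a pseudo-likelihood which is a function of these variables. Iacus and Yoshida (2006) state their independence and deduce from it the asymptotic normality of three estimators of $\lambda$, one of which is efficient. De Gregorio and Iacus (2007) use it again for a change point problem.

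We ask which other processes have this property. Let $X$ be a real process with continuous paths and $X(0)=0$, and assume that
\begin{itemize}
\item[(A1)] for all $0\le t_0<\cdots<t_n$, the variables $|X(t_j)-X(t_{j-1})|$, $j=1,\ldots,n$, are independent;
\item[(A2)] the law of $|X(t)-X(s)|$ depends only on $t-s$.
\end{itemize}
Without the absolute values, L\'evy's theorem says that $X$ is a Brownian motion with drift. Conditions (A1) and (A2) are unaffected if the whole path is multiplied by a random sign. After multiplying by an independent fair sign, we may therefore suppose that $X$ and $-X$ have the same law. We denote by $\cC$ the class of symmetric continuous processes which start at $0$ and satisfy (A1) and (A2).

One might expect $\cC$ to consist of the sums of a telegraph process and an independent Brownian motion. We prove that this is right in the absence of a Brownian part and wrong otherwise. Every $X\in\cC$ has quadratic variation $\sigma^2t$. If $\sigma=0$, then $X$ is a telegraph process. If $\sigma>0$, the law of $X$ is determined by $\sigma$ and by the function $r$ in
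\begin{equation}\label{var}
\E X(t)^2=\sigma^2t+2\int_0^t(t-s)\,r(s)\,\de s .
\end{equation}
The functions $r$ which occur are exactly the solutions of
\begin{equation}\label{ren}
r(t)=v^2e^{-\kappa t}\varphi(t)+\kappa\int_0^te^{-\kappa s}\varphi(s)\,r(t-s)\,\de s,
\qquad \kappa=\frac{v^2}{2\sigma^2},
\end{equation}
where $v\ge0$ and $\varphi$ is any real characteristic function.

We know of no earlier treatment of (A1)--(A2). Berman (1965) studied the complementary situation, in which the signs of the increments are independent and their absolute values need not be. The closest results concern the factorization of time-ordered moments into products of consecutive covariances. For the velocity of \eqref{tel} this factorization is classical (Bourret {\it et al.}, 1973). It expresses the vanishing of the higher ordered, or Boolean, cumulants (Terwiel, 1974; Speicher and Woroudi, 1997). Bianucci and Mannella (2026a, 2026b) showed that it singles out the telegraph noise within a class of renewal noises. Atalaya {\it et al.} (2018) found the same factorization for the output of a continuously measured qubit with unital dynamics. Our construction extends their example to Hilbert spaces of any dimension. All these works start from a given model. Our main task is the converse, in which nothing is known about $X$ beyond (A1), (A2) and continuity.

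Section \ref{sec2} shows that the processes in $\cC$ have moments of every order and are determined by the second one. Section \ref{sec3} reviews the known examples and constructs a process for every solution of \eqref{ren}. Section \ref{sec4} proves that there are no others.

\section{Moments of a process with independent absolute increments}\label{sec2}
Throughout this section $X\in\cC$. For $I=(s,t]$ we write $X(I)=X(t)-X(s)$. For a mesh $\Delta>0$, the $j$-th \emph{cell} is $((j-1)\Delta,j\Delta]$ and $\eta_j$ is the increment over it. The letters $c$ and $C$ denote positive constants which may change from line to line.

For an interval $J$, let $\cA(J)$ be the linear span of the products $\prod_kf_k(|X(I_k)|)$ with integrable factors, where the $I_k$ are disjoint subintervals of $J$. By (A1) and multilinearity,
\begin{equation}\label{fact}
\E\prod_kY_k=\prod_k\E Y_k\qquad\text{if $Y_k\in\cA(J_k)$ and the $J_k$ are disjoint.}
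\end{equation}
Moreover $\prod_kY_k\in\cA(J)$ for every interval $J$ containing the $J_k$.

\begin{theorem}\label{th:mom}
There is a constant $\sigma\ge0$ with the following properties.
\begin{itemize}
\item[(a)] For every $t$, $\sum_{j\le t/\Delta}\eta_j^2\to\sigma^2t$ in probability as $\Delta\to0$.
\item[(b)] For every $T$ there is $c>0$ such that $\E\exp\{cX(t)^2/t\}\le2$ for $0<t\le T$.
\item[(c)] The function $g(t)=\E X(t)^2-\sigma^2t$ is continuous, and $g(t)=o(t)$ as $t\to0$.
\item[(d)] Let $R(z)=\frac{z^2}{2}\int_0^\infty e^{-zt}g(t)\de t$. Then $R(z)\to0$ as $z\to+\infty$, and for real $b$ and $z>\sigma^2b^2/2$,
\begin{equation}\label{lap}
\int_0^\infty e^{-zt}\,e^{\sigma^2b^2t/2}\,\E\cos bX(t)\,\de t=\frac1{z+b^2R(z)} .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
{\it Step 1: an identity for fixed $\Delta$.} Put $B_{jj}=\cos\eta_j$ and
$$
B_{jl}=-\sin\eta_j\,\cos\eta_{j+1}\cdots\cos\eta_{l-1}\,\sin\eta_l,\qquad j<l .
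$$
For $0\le\theta\le1$, expand the product below and group the sines in consecutive pairs. We obtain
\begin{equation}\label{bool}
\Re\prod_{k=j}^l(\cos\eta_k+i\theta\sin\eta_k)=\sum_\pi\theta^{2n(\pi)}\prod_{[a,a']\in\pi}B_{aa'} .
\end{equation}
Here $\pi$ runs over the partitions of $\{j,\ldots,l\}$ into blocks of consecutive integers, and $n(\pi)$ counts the blocks with more than one element. For $\theta=1$ the left side is $\cos(\eta_j+\cdots+\eta_l)$. By induction on $l-j$, it follows that $B_{jl}\in\cA(((j-1)\Delta,l\Delta])$ and that $\E B_{jl}=\beta_{l-j+1}$ depends only on $l-j$. For $0<x<1$ let
$$
G_\theta(x)=\sum_{n\ge0}x^n\,\E\,\Re\prod_{k=1}^n(\cos\eta_k+i\theta\sin\eta_k).
$$
By \eqref{fact} and \eqref{bool}, $1/G_\theta=1-\beta_1x-\theta^2\sum_{n\ge2}\beta_nx^n$. Take $x=e^{-z\Delta}$ and set $q_\Delta=2(1-\beta_1)/\Delta$. Then
\begin{equation}\label{key}
\frac1{\Delta G_\theta}=(1-\theta^2)\left(\frac{1-x}{\Delta}+\frac{xq_\Delta}2\right)+\frac{\theta^2}{\Delta G_1}.
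\end{equation}

{\it Step 2: the quadratic variation.} By continuity, $\max_{j\le t/\Delta}|\eta_j|\to0$. The $|\eta_j|$ are i.i.d., so $P(|\eta_1|>\epsilon)=o(\Delta)$ for every $\epsilon>0$. The variables $\xi_j=2-2\cos\eta_j$ are i.i.d.\ with mean $\Delta q_\Delta$, and $\E\xi_1^2\le\epsilon^2\Delta q_\Delta+16P(|\eta_1|>\epsilon)$. Chebyshev's inequality and $\xi_j\sim\eta_j^2$ give
\begin{equation}\label{qv}
\sum_{j\le t/\Delta}\eta_j^2=tq_\Delta+o_p(1+q_\Delta).
\end{equation}
The second derivative of $y\mapsto\log(\cos y+i\theta\sin y)$ is $-(1-\theta^2)/(\cos y+i\theta\sin y)^2$. Hence, uniformly in $\theta$, as $y\to0$,
\begin{equation}\label{log}
\log(\cos y+i\theta\sin y)=i\theta y-\tfrac12(1-\theta^2)y^2(1+O(|y|)).
\end{equation}
Let $L(\theta,z)=\int_0^\infty e^{-zt}\E\cos\theta X(t)\de t$. For large $z$ this is positive for all $\theta\in[0,1]$. Also $\Delta G_1\to L(1,z)$ as $\Delta\to0$.

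Suppose that $q_\Delta\to\infty$ along a sequence. Fix $w>0$ and choose $\theta$ with $1-\theta^2=2w/q_\Delta$. By \eqref{qv} and \eqref{log}, the product defining $G_\theta$, taken over $k\le t/\Delta$, tends in probability to $e^{iX(t)-wt}$. Its modulus is at most $1$, so \eqref{key} becomes
$$
1/L(1,z+w)=w+1/L(1,z).
$$
Thus $\E\cos X(t)$ is an exponential function of $t$. Then $q_\Delta$ has a finite limit, a contradiction.

So $q_\Delta$ is bounded as $\Delta\to0$. Let $q_\Delta\to\sigma^2$ along a sequence and keep $\theta$ fixed. The same argument now gives
$$
\frac1{L(\theta,z+(1-\theta^2)\sigma^2/2)}=(1-\theta^2)(z+\sigma^2/2)+\frac{\theta^2}{L(1,z)} .
$$
Define $M$, for large arguments, by $M(z+\sigma^2/2)=1/L(1,z)-z$. The last identity reads
\begin{equation}\label{M}
1/L(\theta,y)=y+\theta^2M(y+\theta^2\sigma^2/2),\qquad 0\le\theta\le1,\quad y\text{ large}.
\end{equation}
Letting $\theta\to0$ shows that $M$ does not depend on the sequence. If $q_\Delta$ had two different limit points, \eqref{M} would force $M$ to be constant for large $y$. Then $\E\cos X(t)$ would again be exponential and $q_\Delta$ would converge. Hence $q_\Delta\to\sigma^2$ as $\Delta\to0$, and (a) follows from \eqref{qv}. We also get $L(1,z)=z^{-1}-\frac12\sigma^2z^{-2}+o(z^{-2})$, that is, $M(y)\to\sigma^2/2$ as $y\to\infty$.

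{\it Step 3: the moments.} Let $\tau$ be exponential with rate $y$ and independent of $X$. The characteristic function of $X(\tau)$ is $yL(\theta,y)$. The function $M$ is real analytic and bounded on a half-line. So, by \eqref{M}, there is $c>0$ such that for all large $y$ this characteristic function continues analytically along the segment $\theta=ib$, $|b|\le c\sqrt y$, with values in $(0,2]$. A characteristic function which is analytic at $0$ is given by its defining integral up to its first singularities on the imaginary axis (Lukacs, 1970, Theorem 7.1.1). Therefore
$$
\int_0^\infty ye^{-ys}\,\E e^{c\sqrt y|X(s)|}\de s\le4 .
$$
Use $|X(t)|\le|X(s)|+|X(t)-X(s)|$, convexity and (A2), and average over $s\in(0,t)$. For small $t$ and $y\ge1/t$ we find $\E e^{c\sqrt y|X(t)|/2}\le4e^{yt}$. The choice $\sqrt{yt}=cx/4$ gives
$$
P(|X(t)|>x\sqrt t)\le4e^{-c^2x^2/16},\qquad x\ge4/c .
$$
This proves (b) for small $T$, and the triangle inequality extends it to all $T$. It also shows that $\E X(t)^2\le C(t+t^2)$.

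By (b), $g$ is continuous and $\E X(\Delta)^2=\Delta q_\Delta+O(\Delta^2)$, which is (c). Comparing the coefficients of $\theta^2$ in \eqref{M} gives $M=\sigma^2/2+R$. So $R(z)\to0$, and \eqref{lap} holds for $b=1$ and large $z$. Applying this to $bX\in\cC$ and continuing analytically in $z$ proves (d).
\end{proof}

\begin{remark}
Expanding \eqref{lap} in powers of $b$ gives all the moments of $X(t)$. For the telegraph process $\sigma=0$ and $R(z)=v^2/(z+2\lambda)$, so $\E X(t)^{2p}$ has Laplace transform $(2p)!\,v^{2p}z^{-p-1}(z+2\lambda)^{-p}$. These are the moments which Iacus and Yoshida (2006) express through Bessel functions.
\end{remark}

Since second moments exist, we may use polarization. For $s_1<s_2\le s_3<s_4$,
$$
2X((s_1,s_2])X((s_3,s_4])=X((s_1,s_4])^2-X((s_1,s_3])^2-X((s_2,s_4])^2+X((s_2,s_3])^2 ,
$$
so this product belongs to $\cA((s_1,s_4])$. By \eqref{fact}, disjoint intervals $I_1,\ldots,I_{2k}$, listed from left to right, satisfy
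\begin{equation}\label{pair}
\E\prod_{j=1}^{2k}X(I_j)=\prod_{j=1}^k\E X(I_{2j-1})X(I_{2j}).
\end{equation}
Products of an odd number of increments have mean zero by symmetry. We put
$$
\rho(j)=\E\eta_1\eta_{1+j}=\tfrac12\{g((j+1)\Delta)-2g(j\Delta)+g((j-1)\Delta)\},\qquad j\ge1 .
$$
For a complex function $h$ of bounded variation and bounded support, let
$$
X(h)=\int h\,\de X,\qquad \cE(h)=\exp\Big\{X(h)-\frac{\sigma^2}2\int h^2\Big\},\qquad Z(h)=\E\,\cE(h),
$$
where the first integral is a Riemann--Stieltjes integral.

\begin{theorem}\label{th:law}
Let $n\Delta\le T$, and let $h_1,\ldots,h_n$ be complex numbers, which may depend on $\Delta$, with $\max|h_j|+\sum|h_{j+1}-h_j|\le C$. Let $h^\Delta$ be equal to $h_j$ on the $j$-th cell and to $0$ after $n\Delta$. Then, as $\Delta\to0$,
\begin{equation}\label{prod}
\prod_{j\le n}(1+h_j\eta_j)-\cE(h^\Delta)\to0
\end{equation}
in every $L^p$, $p<\infty$, uniformly in $n$ and in the $h_j$. Moreover,
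\begin{equation}\label{disc}
\E\prod_{j\le n}(1+h_j\eta_j)=\sum_{k\ge0}\ \sum_{j_1<\cdots<j_{2k}}h_{j_1}\cdots h_{j_{2k}}\prod_{l=1}^k\rho(j_{2l}-j_{2l-1}).
\end{equation}
In particular, two processes in $\cC$ with the same function $\E X(t)^2$ have the same law.
\end{theorem}

\begin{proof}
Summation by parts writes $X(h^\Delta)$ as $\sum a_jX(j\Delta)$ with $\sum|a_j|\le C$. By convexity and Theorem \ref{th:mom}(b), its exponential moments of every order are bounded. The same holds for $\sum\eta_j^2$ as $\Delta\to0$, because the terms are independent and $\E e^{K\eta_1^2}\le2^{K\Delta/c}$ when $K\Delta\le c$. Since $|1+w|\le\exp\{\Re w+|w|^2/2\}$, both terms in \eqref{prod} are bounded in every $L^p$.

Next, $\sum h_j^2(\eta_j^2-\sigma^2\Delta)$ has mean $O(|g(\Delta)|/\Delta)$ and variance $O(\Delta)$, and $\sum|\eta_j|^3\to0$ in probability. Expanding $\log(1+h_j\eta_j)$ shows that the ratio of the two terms tends to $1$ in probability. This proves \eqref{prod}. Formula \eqref{disc} follows from \eqref{pair}.

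Finally, $\E X(t)^2$ determines $\sigma$ and $g$ by Theorem \ref{th:mom}(c). Taking $h_j=h(j\Delta)$, we see that it determines $Z(h)$. The values of $Z$ on imaginary step functions determine the law of $X$.
\end{proof}

\section{Previous examples and a general construction}\label{sec3}
The telegraph process belongs to $\cC$. Its velocity has covariance $v^2e^{-2\lambda|t|}$, so \eqref{var} holds with $\sigma=0$ and $r(t)=v^2e^{-2\lambda t}$. Brownian motion belongs to $\cC$, with $r=0$. A third example comes from the qubit of Atalaya {\it et al.} (2018). We now write the linear filtering equation of that system (see Belavkin, 1992), with the space of Bloch vectors replaced by a general Hilbert space.

Fix $\sigma>0$, $v\ge0$ and a real characteristic function $\varphi(t)=\int\cos\omega t\,\nu(\de\omega)$, and put $\kappa=v^2/(2\sigma^2)$. The unit vectors $e_t(\omega)=(\cos\omega t,\sin\omega t)$ of $L^2(\nu;\mathbb R^2)$ satisfy $\langle e_s,e_t\rangle=\varphi(t-s)$. Let $Q$ be the measure on $C[0,\infty)$ under which the coordinate process $X$ is $\sigma$ times a standard Brownian motion. Let $(D,u)$, with values in $\mathbb R\oplus L^2(\nu;\mathbb R^2)$, solve the It\^o equations
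\begin{equation}\label{sde}
\de D=\frac v{\sigma^2}\langle u,e_t\rangle\,\de X,\qquad
\de u=\frac v{\sigma^2}De_t\,\de X-\kappa\big(u-\langle u,e_t\rangle e_t\big)\de t ,
\end{equation}
with $D(0)=1$ and $u(0)=0$. The system is linear with bounded coefficients, so it has a unique solution, with moments of every order.

\begin{theorem}\label{th:con}
The process $D$ is a positive martingale. Let $P_{\sigma,v,\varphi}$ be the law which has density $D(t)$ with respect to $Q$ up to time $t$, for every $t$. Under this law $X$ belongs to $\cC$, it satisfies \eqref{var} with $r$ given by \eqref{ren}, and
\begin{equation}\label{drift}
X(t)=\sigma W(t)+\int_0^tV(s)\,\de s,\qquad |V(s)|\le v ,
\end{equation}
where $W$ is a standard Brownian motion and $V(s)=v\langle u(s),e_s\rangle/D(s)$.
\end{theorem}

\begin{proof}
In It\^o's formula for $D^2-\|u\|^2$ the martingale terms cancel. What remains is
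$$
\frac{v^2}{\sigma^2}\big(\langle u,e_t\rangle^2-D^2\big)\de t+2\kappa\big(\|u\|^2-\langle u,e_t\rangle^2\big)\de t=-2\kappa\big(D^2-\|u\|^2\big)\de t .
$$
Thus $D^2-\|u\|^2=e^{-2\kappa t}$, and $D>\|u\|$ by continuity. Girsanov's theorem gives \eqref{drift}. The law is symmetric because \eqref{sde} is invariant under $(X,D,u)\mapsto(-X,D,-u)$.

Let $h$ be a real step function which vanishes after time $T$. Under the measure $\cE(h)\cdot Q$ the process $X$ has drift $\sigma^2h$. Let $(\bar D,\bar u)$ be the mean of $(D,u)$ under this measure, and put $U=v\langle\bar u,e_t\rangle$. Then $Z(h)=\bar D(T)$ and
$$
\bar D'=hU,\qquad v\bar u'=-\kappa v\bar u+(v^2h\bar D+\kappa U)e_t .
$$
With $\psi(t)=e^{-\kappa t}\varphi(t)$, the second equation gives $U=\psi*(v^2h\bar D+\kappa U)$. By \eqref{ren} this means $U=r*(h\bar D)$. Iterating the first equation, we get
\begin{equation}\label{series}
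Z(h)=\sum_{k\ge0}\ \int\limits_{0<t_1<\cdots<t_{2k}}h(t_1)\cdots h(t_{2k})\prod_{l=1}^kr(t_{2l}-t_{2l-1})\,\de t_1\cdots\de t_{2k}.
\end{equation}
By analyticity this also holds for complex step functions. The quadratic term gives \eqref{var}, and invariance under translations of $h$ gives (A2).

Suppose that $h_1$ vanishes after some time $t$ and that $h_2$ vanishes before $t$. In the sum $Z(h_1+h_2)+Z(h_1-h_2)$, the terms with an odd number of points after $t$ cancel and the other terms factorize. The sum is therefore $2Z(h_1)Z(h_2)$. Applied to $ih_1$ and $ih_2$ with $h_1,h_2$ real, this says that
$$
\E\cos X(h_1)\cos X(h_2)=\E\cos X(h_1)\,\E\cos X(h_2).
$$
A product of cosines is a linear combination of cosines. By induction, $\E\prod_j\cos b_jX(I_j)=\prod_j\E\cos b_jX(I_j)$ for disjoint intervals $I_j$ and real $b_j$. This is (A1).
\end{proof}

By \eqref{var}, the function $R$ of Theorem \ref{th:mom} is the Laplace transform of $r$. If $\hat\varphi$ denotes the Laplace transform of $\varphi$, then \eqref{ren} is equivalent, for $v>0$, to
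\begin{equation}\label{Rphi}
\frac{v^2}{R(z)}+\kappa=\frac1{\hat\varphi(z+\kappa)} .
\end{equation}

\begin{remark}\label{rem:ex}
For $\varphi(t)=e^{-2\lambda|t|}$ we find $r(t)=v^2e^{-2\lambda t}$. By the factorization of the moments of the telegraph velocity, \eqref{series} is then also the functional $Z$ of a telegraph process plus an independent Brownian motion $\sigma W$. So this sum has law $P_{\sigma,v,\varphi}$. For $\varphi(t)=\cos\omega t$ we find $r''+\kappa r'+\omega^2r=0$, with $r(0)=v^2$ and $r'(0)=0$. This is the output correlation of an ideal detector which monitors a qubit oscillating at frequency $\omega$ (Korotkov and Averin, 2000).
\end{remark}

\section{The classification}\label{sec4}
We return to an arbitrary $X\in\cC$. Its law is determined by $\sigma$ and $g$, and we must find which functions $g$ can occur. So far $g$ is only known to be continuous and $o(t)$. We shall test the law of $X$ against three families of nonnegative weights. The first shows that $g$ has a spectral measure. The second shows that this measure is finite. The third gives the exact constraint.

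For real functions of bounded variation and bounded support in $[0,\infty)$, extended by zero to the line, let
\begin{equation}\label{Gam}
\Gamma(h,\chi)=\E X(h)X(\chi)-\sigma^2\int h\chi=-\frac12\iint g(|t-s|)\,\de h(s)\,\de\chi(t).
\end{equation}
We shall use the following fact twice.
\begin{itemize}
\item[(F)] If $q$ is $C^1$, $q(0)=0$ and $q$ takes a negative value, then there is $\tau>0$ such that $q(\tau)<0$, $q>q(\tau)$ on $[0,\tau)$, and $q'(\tau)\ne0$.
\end{itemize}
Indeed, by Sard's theorem $q$ takes a negative regular value, and we let $\tau$ be the first time at which it does so.

\subsection{The spectral measure}
\begin{theorem}\label{th:pos}
The form $\Gamma$ is nonnegative. Consequently there is a measure $m$ on $[0,\infty)$, with $\int(1+\omega^2)^{-1}m(\de\omega)<\infty$, such that
\begin{equation}\label{spec}
g(t)=\int\frac{2-2\cos\omega t}{\omega^2}\,m(\de\omega),\qquad R(z)=\int\frac z{z^2+\omega^2}\,m(\de\omega).
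\end{equation}
\end{theorem}

\begin{proof}
By \eqref{Gam} and the continuity of $g$, it suffices to show that $\Gamma(p,p)\ge0$ for $p\in C_c^\infty(0,\infty)$. Put
$$
U(t)=\frac12\int_0^tg(t-s)p''(s)\,\de s,\qquad q(t)=2\int_0^tpU ,
$$
and $p_j=p(j\Delta)$. Two summations by parts give
$$
U_k:=\sum_{j<k}\rho(k-j)p_j=\frac12\sum_{j<k}g((k-j)\Delta)(p_{j+1}-2p_j+p_{j-1})-\frac12p_kg(\Delta).
$$
Since $g(\Delta)=o(\Delta)$, we have $U_k=\Delta U(k\Delta)+o(\Delta)$ uniformly on bounded time intervals. Hence
$$
\Gamma(p,p)=\lim_{\Delta\to0}\Big\{2\sum p_kU_k+g(\Delta)\sum p_k^2\Big\}=q(\infty).
$$
Writing $p^t=p\I_{(0,t]}$, we also get from \eqref{Gam}, as $\epsilon\to0$,
\begin{equation}\label{mem}
\begin{aligned}
\Gamma(p^t,\I_{(t,t+\epsilon]})&=\frac12\int_0^tp'(s)\{g(t+\epsilon-s)-g(t-s)\}\de s-\frac12p(t)g(\epsilon)\\
&=\epsilon U(t)+o(\epsilon).
\end{aligned}
\end{equation}

Suppose that $q$ takes a negative value. Choose $\tau$ by (F) and rescale $p$ so that $q(\tau)=-1$. Then $U(\tau)\ne0$. Fix $t<\tau$, let $n=\lfloor t/\Delta\rfloor$, and define
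$$
D_0=1,\qquad h_k=p_k/D_{k-1},\qquad D_k=D_{k-1}+h_kU_k,\qquad k\le n .
$$
This is a consistent Euler scheme for $D'=pU/D$. The solution $\sqrt{1+q}$ of that equation is bounded away from zero on $[0,t]$. So for small $\Delta$ the scheme is well defined, $D_n\to\sqrt{1+q(t)}$, and the $h_k$ satisfy the hypothesis of Theorem \ref{th:law}.

Let $Y_k=\prod_{j\le k}(1+h_j\eta_j)$. If $I$ lies after $k\Delta$, then \eqref{pair} gives
$$
\E Y_kX(I)=\sum_{j\le k}h_j\,\E Y_{j-1}\;\E\eta_jX(I).
$$
Taking for $I$ the next cell shows by induction that $\E Y_k=D_k$. Taking $I=(t,t+\epsilon]$ then gives
$$
\E Y_nX(I)=\sum_{j\le n}p_j\E\eta_jX(I)\to\Gamma(p^t,\I_I).
$$
The monomials of even degree in $Y_n$ belong to $\cA((0,t])$, and those of odd degree change sign with $X$. Hence $\E Y_n|X(I)|=D_n\E|X(\epsilon)|$. By \eqref{prod}, the negative part of $Y_n$ tends to zero in $L^2$. We conclude that
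$$
|\Gamma(p^t,\I_{(t,t+\epsilon]})|\le\sqrt{1+q(t)}\;\E|X(\epsilon)| .
$$
Let $t\uparrow\tau$. Then $\Gamma(p^\tau,\I_{(\tau,\tau+\epsilon]})=0$ for every $\epsilon$, and \eqref{mem} gives $U(\tau)=0$, a contradiction.

Thus $g(|t|)$ is continuous, conditionally negative definite and zero at the origin. By the theorem of von Neumann and Schoenberg (1941), such a function has the first representation in \eqref{spec}. The second follows by taking Laplace transforms.
\end{proof}

\subsection{Finiteness of the speed}
The total mass of $m$ will be the squared speed $v^2$. If it were infinite, we could find a nonnegative weight with small mean which leaves the correlation between past and future almost intact. The proof shows that this is impossible.

\begin{theorem}\label{th:fin}
The measure $m$ is finite.
\end{theorem}

\begin{proof}
Rescale $X$ so that $\sigma\le1$. Suppose that $m$ is infinite, so that $zR(z)\to\infty$ as $z\to\infty$.

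{\it Step 1: an operator form of \eqref{pair}.} Let $H$ be the complex Hilbert space generated by $\Gamma$, and let $\varepsilon_j\in H$ be the indicator of the $j$-th cell. On $\mathbb C\oplus H$ define
$$
S_j(D,u)=(\langle u,\varepsilon_j\rangle,D\varepsilon_j).
$$
This operator is self-adjoint, with norm $\sqrt{g(\Delta)}$. Write ${\bf e}=(1,0)$ and identify $\chi\in H$ with $(0,\chi)$. For a run of consecutive cells, let $\Pi$ be the product of the operators $1+h_jS_j$, with later cells on the left. Then \eqref{pair} gives
\begin{equation}\label{op}
\E\prod_j(1+h_j\eta_j)=\langle\Pi{\bf e},{\bf e}\rangle,\qquad
\E\Big[X(\chi_1)\prod_j(1+h_j\eta_j)X(\chi_2)\Big]=\langle\Pi\chi_1,\chi_2\rangle ,
\end{equation}
whenever the real functions $\chi_1$ and $\chi_2$ are supported before and after the run, respectively.

Fix $b>0$ and write $\Pi^\pm$ for $\Pi$ when all the $h_j$ equal $\pm ib$. The operator $1\pm ibS_j$ multiplies norms by a factor between $1$ and $(1+b^2g(\Delta))^{1/2}$. As $g(\Delta)=o(\Delta)$, over a bounded time span $\Pi^\pm$ preserves norms up to a factor $1+o(1)$ as $\Delta\to0$. Put
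$$
a(t)=1-e^{\sigma^2b^2t/2}\,\E\cos bX(t).
$$
By \eqref{prod} and \eqref{op}, for a run of total length $t$,
\begin{equation}\label{dist}
\|\Pi^\pm{\bf e}-{\bf e}\|^2=2a(t)+o(1),
\end{equation}
uniformly for bounded $t$. Hence $a\ge0$, and $\sqrt a$ is subadditive by the triangle inequality. Let $d=a(\ell)$ be the maximum of $a$ on $[0,b^{-2}]$. Then $a(t)\le(1+b^2t)^2d$ for all $t$, and \eqref{lap} with $z=b^2$ yields
$$
\frac{R(b^2)}{1+R(b^2)}=b^2\int_0^\infty e^{-b^2t}a(t)\,\de t\le5d .
$$
Therefore
\begin{equation}\label{bd}
b^2d\to\infty\qquad\text{as }b\to\infty .
\end{equation}

{\it Step 2: the weight.} Fix $0<t_0<t_1$, real functions $\chi_1\in C_c^\infty(0,t_0)$ and $\chi_2\in C_c^\infty(t_1,\infty)$, and $\Lambda>0$. Let $K_1,\ldots,K_n$ be the intervals of the form $((k-1)\ell,k\ell]$ contained in $[t_0,t_1]$. Since $\ell\le b^{-2}$, \eqref{bd} shows that $\alpha=\Lambda/(nd)$ tends to zero as $b\to\infty$. Define
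$$
F=\prod_{k=1}^n\Big\{1-\alpha+\alpha e^{\sigma^2b^2\ell/2}\cos bX(K_k)\Big\}.
$$
For large $b$ we have $F\ge0$, because $\sigma^2b^2\ell\le1$. Also $\E F=(1-\alpha d)^n\le e^{-\Lambda}$. The variable $X(\chi_1)^2$ is an $L^2$ limit of elements of $\cA((0,t_0])$, and similarly for $X(\chi_2)^2$ after $t_1$. So \eqref{fact} gives $\E X(\chi_j)^2F=\E X(\chi_j)^2\,\E F$ for $j=1,2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|\E X(\chi_1)FX(\chi_2)|\le e^{-\Lambda}\|X(\chi_1)\|_2\,\|X(\chi_2)\|_2 .
\end{equation}

{\it Step 3: the weight barely changes the correlation.} Keep $b$ fixed and let $\Delta\to0$ with $\ell/\Delta$ an integer. Let $\Pi_k^\pm$ be the products over the cells of $K_k$, and put
$$
T_k=1-\alpha+\tfrac\alpha2(\Pi_k^++\Pi_k^-).
$$
Then $\|T_k\|\le1+o(1)$. By \eqref{prod} and \eqref{op},
$$
\E X(\chi_1)FX(\chi_2)=\lim_{\Delta\to0}\langle T_n\cdots T_1\chi_1,\chi_2\rangle .
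$$
We have $S_j\chi_1=\langle\chi_1,\varepsilon_j\rangle{\bf e}$. Since $\chi_1$ is smooth, \eqref{Gam} gives $|\langle\chi_1,\varepsilon_j\rangle|\le C\Delta$ for cells in $[t_0,t_1]$, with $C$ independent of $b$. Let $\Pi^\pm_{k,j}$ be the product over the cells of $K_k$ which come after cell $j$. Telescoping $\Pi_k^\pm-1$, we find
$$
T_k\chi_1-\chi_1=\frac{i\alpha b}2\sum_j\langle\chi_1,\varepsilon_j\rangle\big(\Pi^+_{k,j}{\bf e}-\Pi^-_{k,j}{\bf e}\big),
$$
where $j$ runs over the cells of $K_k$. By \eqref{dist} and the definition of $d$, this vector has norm at most $C\alpha b\ell\sqrt d+o(1)$. Telescoping once more, over $k$, gives
$$
|\E X(\chi_1)FX(\chi_2)-\Gamma(\chi_1,\chi_2)|\le Cn\alpha b\ell\sqrt d\le\frac{C\Lambda}{\sqrt{b^2d}} .
$$

Combine this with \eqref{bd} and \eqref{cs}, letting first $b\to\infty$ and then $\Lambda\to\infty$. We get $\Gamma(\chi_1,\chi_2)=0$ for all choices of $t_0,t_1,\chi_1,\chi_2$. By \eqref{Gam}, $g''=0$ on $(0,\infty)$ in the sense of distributions. Since $g(t)=o(t)$, it follows that $g=0$. Then $m=0$, a contradiction.
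\end{proof}

\subsection{The main result}
\begin{theorem}\label{th:main}
A process belongs to $\cC$ if and only if one of the following holds.
\begin{itemize}
\item[(i)] It has the law of the telegraph process \eqref{tel} for some $v\ge0$ and $\lambda\ge0$.
\item[(ii)] It has law $P_{\sigma,v,\varphi}$ for some $\sigma>0$, $v\ge0$ and real characteristic function $\varphi$.
\end{itemize}
The parameters are determined by the law, except that $\lambda$ and $\varphi$ play no role when $v=0$.
\end{theorem}

\begin{proof}
Sufficiency was proved in Section \ref{sec3}. Uniqueness follows from \eqref{var}, the identity $r(0)=v^2$, and \eqref{Rphi} or $r(t)=v^2e^{-2\lambda t}$.

Let $X\in\cC$. By Theorems \ref{th:pos} and \ref{th:fin}, \eqref{var} holds with $r(t)=\int\cos\omega t\,m(\de\omega)$. Put $v^2=r(0)$. If $v=0$, then $X$ has the law of $\sigma W$ by Theorem \ref{th:law}. We assume from now on that $v>0$.

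We have $|\rho(j)|\le v^2\Delta^2$ and $\rho(j)=\Delta^2r(j\Delta)+o(\Delta^2)$. Passing to the limit in \eqref{disc} shows that \eqref{series} holds for $X$. Let $f_t(\omega)=(\cos\omega t,\sin\omega t)$ in $L^2(m;\mathbb C^2)$, so that $\langle f_s,f_t\rangle=r(t-s)$, and put
$$
S(t)(D,u)=(\langle u,f_t\rangle,Df_t).
$$
Then \eqref{series} says that $Z(h\I_{(0,t]})$ is the first coordinate of $y(t)$, where $y'=hSy$ and $y(0)=(1,0)$.

{\it Step 1: a control system which stays positive.} We use weights which hold $X$ close to a prescribed path, in the spirit of the support theorem of Stroock and Varadhan (1972). Fix $\bar\sigma>\sigma$ and put $\kappa=v^2/(2\bar\sigma^2)$. Let $h$ be real and piecewise continuous, let $\Delta=t/n$, and set $h_j=h(j\Delta)$ for $j\le n$. Let $\xi$ be a step function whose values $\xi_1,\ldots,\xi_n$ on the cells are i.i.d.\ $N(0,1/(\bar\sigma^2\Delta))$ and independent of $X$. Averaging over $\xi$ alone gives
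$$
\E_\xi\,\cE(h^\Delta+i\xi)=\cE(h^\Delta)\prod_{j\le n}\E_\xi\exp\Big\{i\xi_j(\eta_j-\sigma^2\Delta h_j)+\frac{\sigma^2\Delta\xi_j^2}2\Big\}.
$$
Since $\bar\sigma>\sigma$, each factor is the Fourier transform of an integrable centred Gaussian function, hence positive. By Fubini's theorem, $\E_\xi Z(h^\Delta+i\xi)>0$.

The propagators of $y'=(h^\Delta+i\xi)Sy$ over different cells are independent. Expanding in iterated integrals, the mean of the $j$-th propagator is
$$
1+\Delta\Big\{h_jS(j\Delta)-\frac{S(j\Delta)^2}{2\bar\sigma^2}\Big\}+o(\Delta),
$$
uniformly in $j$. Indeed, the terms of order at least three contribute $O(\Delta^{3/2})$. Note that $S(t)^2(D,u)=(v^2D,\langle u,f_t\rangle f_t)$. Letting $\Delta\to0$, we conclude that the solution of
\begin{equation}\label{ctrl}
D'=hU-\kappa D,\qquad u'=\Big(hD-\frac U{2\bar\sigma^2}\Big)f_t,\qquad U=\langle u,f_t\rangle ,
\end{equation}
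started at $(1,0)$, satisfies $D(t)\ge0$ for every $t$ and every such $h$.

Now continue $h$ by the constant $K/\epsilon$ on $(t,t+\epsilon]$. As $\epsilon\to0$, the state at time $t+\epsilon$ tends to $e^{KS(t)}(D(t),u(t))$. Its first coordinate is $D(t)\cosh Kv+v^{-1}U(t)\sinh Kv$, and this must be nonnegative for every real $K$. Therefore
\begin{equation}\label{cone}
|U(t)|\le vD(t).
\end{equation}

{\it Step 2: a quadratic inequality.} For real $p\in C_c^\infty(0,\infty)$ put
$$
U(t)=\int_0^tr(t-s)p(s)\,\de s,\qquad q(t)=\int_0^te^{2\kappa s}\Big(2pU+\frac{U^2}{\bar\sigma^2}\Big)\de s .
$$
We claim that $q\ge0$. If not, choose $\tau$ by (F) and rescale $p$ so that $q(\tau)=-1$. Then $U(\tau)\ne0$. On $[0,\tau)$ the functions
$$
D(t)=e^{-\kappa t}\sqrt{1+q(t)},\qquad u(t)=\int_0^tp(s)f_s\,\de s,\qquad h=\frac{p+U/(2\bar\sigma^2)}D
$$
solve \eqref{ctrl}. Since $D(t)\to0$ as $t\uparrow\tau$, \eqref{cone} gives $U(\tau)=0$, a contradiction.

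With $w=p+(2\kappa/v^2)\,r*p$, the inequality $q\ge0$ reads
\begin{equation}\label{contr}
\int_0^te^{2\kappa s}p(s)^2\de s\le\int_0^te^{2\kappa s}w(s)^2\de s,\qquad t>0 .
\end{equation}
By density it holds for every locally square integrable $p$. If $\sigma=0$, it holds for every $\kappa>0$. If $\sigma>0$, we let $\bar\sigma\downarrow\sigma$ and obtain it for $\kappa=v^2/(2\sigma^2)$.

{\it Step 3: the Laplace transform.} The Volterra map $p\mapsto w$ is a bijection of $L^2_{\rm loc}[0,\infty)$ which commutes with right shifts. By \eqref{contr}, its inverse is a contraction of $L^2(e^{2\kappa s}\de s)$. A contraction of this space which commutes with right shifts multiplies Laplace transforms by a function $\Theta$ which is holomorphic on $\Re z>-\kappa$ and satisfies $|\Theta|\le1$ (Four\`es and Segal, 1955). Here $\Theta=1/(1+2\kappa R/v^2)$ for $\Re z>0$. This function is not constant, so $|\Theta|<1$. Consequently
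\begin{equation}\label{pr}
\frac{v^2}{R(z)}+\kappa=\kappa\,\frac{1+\Theta(z)}{1-\Theta(z)}
\end{equation}
extends holomorphically to $\Re z>-\kappa$, with positive real part. Also $zR(z)\to v^2$ as $z\to+\infty$.

Suppose that $\sigma>0$, and write the function \eqref{pr} as $1/\Phi(z+\kappa)$. Then $\Phi$ is holomorphic with positive real part on $\Re z>0$, it is real on the real axis, and $z\Phi(z)\to1$ as $z\to+\infty$. By Nevanlinna's representation theorem, $\Phi(z)=\int(z-i\omega)^{-1}\nu(\de\omega)$ for a symmetric probability measure $\nu$. So $\Phi=\hat\varphi$, where $\varphi$ is the characteristic function of $\nu$, and \eqref{Rphi} holds. The process $X$ thus has the same second moments as $P_{\sigma,v,\varphi}$. By Theorem \ref{th:law} it has that law.

Suppose that $\sigma=0$. Then \eqref{pr} applies for every $\kappa>0$. So $v^2/R$ extends to an entire function whose real part is at least $\min(\Re z,0)\ge-|z|$. By the Borel--Carath\'eodory inequality it is a polynomial of degree at most one. It is asymptotic to $z$ and positive on $(0,\infty)$, so it equals $z+2\lambda$ with $\lambda\ge0$. Thus $r(t)=v^2e^{-2\lambda t}$, and by Theorem \ref{th:law} $X$ has the law of the telegraph process.
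\end{proof}

\begin{remark}
A continuous process of finite variation has zero quadratic variation. So, up to a global sign, the telegraph process is the only such process which starts at $0$ and satisfies (A1) and (A2). No other model of this kind, whether it has random speeds, non-exponential runs or singular paths, has i.i.d.\ absolute increments on every equidistant grid together with (A1) and (A2).
\end{remark}

\begin{remark}
In case (ii) with $v>0$, $X$ has the law of $Y+\sigma W$, with $W$ a standard Brownian motion \emph{independent} of $Y$, only if $\varphi(t)=e^{-2\lambda|t|}$ for some $\lambda\ge0$. Indeed, such a $Y$ satisfies $\E e^{iY(h)}=Z(ih)$. The last part of the proof of Theorem \ref{th:con} then shows that $Y\in\cC$. As $\E Y(t)^2=g(t)=o(t)$, $Y$ is a telegraph process. Hence, apart from the sums of Remark \ref{rem:ex}, the drift in \eqref{drift} cannot be realized as a signal independent of the noise.
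\end{remark}

\begin{remark}
Let $\sigma,v,\gamma,\omega>0$, and let $r$ solve $r''+\gamma r'+\omega^2r=0$ with $r(0)=v^2$ and $r'(0)=0$. Then $v^2/R(z)+\kappa=z+\kappa+\omega^2/(z+\gamma)$. This is holomorphic with positive real part on $\Re z>-\kappa$ exactly when $\gamma\ge\kappa$. So a process in $\cC$ with these second moments exists if and only if
$$
\gamma\ge\frac{v^2}{2\sigma^2}.
$$
This is the quantum limit on the dephasing rate of a measured qubit. It is equivalent to the bound $4$ of Korotkov and Averin (2000) on the ratio $2v^2/(\gamma\sigma^2)$ of the spectral peak to the noise level. Here it follows from (A1), (A2) and continuity alone.
\end{remark}

\section{Conclusion}
We have described all continuous real processes with stationary independent absolute increments. Each of them has a finite speed $v$ and a diffusion coefficient $\sigma$, and is determined, up to a global sign, by its second moments. When $\sigma=0$, the independence property used to estimate the telegraph process characterizes that process. When $\sigma>0$, there is one law for each speed $v>0$ and each real characteristic function, besides Brownian motion itself. The proofs use continuity, stationarity and the dimension one in an essential way, and we have not treated processes with jumps, non-stationary processes or motions in higher dimension.

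\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Atalaya, J., Hacohen-Gourgy, S., Martin, L.S., Siddiqi, I., Korotkov, A.N. (2018) Multi-time correlators in continuous measurement of qubit observables, arXiv:1710.05249.
\item Belavkin, V.P. (1992) Quantum stochastic calculus and quantum nonlinear filtering, {\it J. Multivariate Anal.}, {\bf 42}, 171--201.
\item Berman, S.M. (1965) Sign-invariant random variables and stochastic processes with sign-invariant increments, {\it Trans. Amer. Math. Soc.}, {\bf 119}, 216--243.
\item Bianucci, M., Mannella, R. (2026a) Boolean cumulants and exact reduced descriptions of renewal-driven systems, arXiv:2609.33621.
\item Bianucci, M., Mannella, R. (2026b) Memory kernel and closure for systems driven by intermittent forcing with power-law waiting times, arXiv:2611.23092.
\item Bourret, R.C., Frisch, U., Pouquet, A. (1973) Brownian motion of harmonic oscillator with stochastic frequency, {\it Physica}, {\bf 65}, 303--320.
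\item De Gregorio, A., Iacus, S.M. (2007) Change point estimation for the telegraph process observed at discrete times, arXiv:0705.0503.
\item De Gregorio, A., Iacus, S.M. (2008) Parametric estimation for the standard and geometric telegraph process observed at discrete times, {\it Stat. Inference Stoch. Process.}, {\bf 11}, 249--263.
\item Four\`es, Y., Segal, I.E. (1955) Causality and analyticity, {\it Trans. Amer. Math. Soc.}, {\bf 78}, 385--405.
\item Goldstein, S. (1951) On diffusion by discontinuous movements, and on the telegraph equation, {\it Quart. J. Mech. Appl. Math.}, {\bf 4}, 129--156.
\item Iacus, S.M., Yoshida, N. (2006) Estimation for the discretely observed telegraph process, arXiv:math/0612784.
\item Kac, M. (1974) A stochastic model related to the telegrapher's equation, {\it Rocky Mountain J. Math.}, {\bf 4}, 497--509.
\item Korotkov, A.N., Averin, D.V. (2000) Continuous weak measurement of quantum coherent oscillations, arXiv:cond-mat/0002203.
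\item Lukacs, E. (1970) {\it Characteristic Functions}, 2nd ed., Griffin, London.
\item von Neumann, J., Schoenberg, I.J. (1941) Fourier integrals and metric geometry, {\it Trans. Amer. Math. Soc.}, {\bf 50}, 226--251.
\item Speicher, R., Woroudi, R. (1997) Boolean convolution, {\it Fields Inst. Commun.}, {\bf 12}, 267--279.
\item Stroock, D.W., Varadhan, S.R.S. (1972) On the support of diffusion processes with applications to the strong maximum principle, {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, {\bf 3}, 333--359.
\item Terwiel, R.H. (1974) Projection operator method applied to stochastic linear differential equations, {\it Physica}, {\bf 74}, 248--265.
\end{list}

\end{document}
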